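# Spectral Density Estimation via Yule–Walker Autoregression: Worst-Case Rates and Universal Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Yule–Walker autoregressive (maximum entropy) estimate of the spectral density of a stationary Gaussian series. The loss is $L_1$, and the density is not assumed to be bounded away from zero. Over Besov balls $\mathcal B^\sigma_{p,q}$ with $p,q\ge1$ and $1/p<\sigma\le2$, and over balls of the Bump Algebra, the worst-case risk at the best order is $n^{-\min\{\sigma/(2\sigma+1),\,1/4\}+o(1)}$. For $\sigma>2$ the exponent lies between $1/4$ and $1/3$. On these classes, once $\sigma>1/2$, autoregression loses a power of $n$ against window and wavelet estimates, even if an oracle picks the order.

We also show that an information criterion with penalty $c_n$ per parameter, minimized over all orders below $n$, gives a consistent estimate of every spectral density if and only if $c_n\to\infty$ and $c_n/n\to0$. Thus BIC is universally consistent. AIC is not, and neither is any nonrandom sequence of orders.

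**Key Words and Phrases:** AIC; Autoregressive Approximation; Besov Space; BIC; Maximum Entropy; Orthogonal Polynomials; Spectral Density Estimation.

## 1 Introduction

Let $X_1,\dots,X_n$ be observed from a centered stationary Gaussian process with spectral density $f\not\equiv0$. We write $z=e^{i\omega}$ and $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\omega$, and normalize $f$ so that the covariances are $\gamma(l)=\int z^lf$. Our subject is the following standard procedure.

[1] Compute $\hat\gamma(l)=n^{-1}\sum_{t=1}^{n-|l|}X_tX_{t+|l|}$, with $\hat\gamma(l)=0$ for $|l|\ge n$.

[2] Minimize $\sum_{i,j=0}^ka_ia_j\hat\gamma(i-j)$ subject to $a_0=1$. Call the minimum $\hat v_k$ and the minimizer $(\hat a_j)$.

[3] Put $\hat f_k=\hat v_k/|\sum_{j=0}^k\hat a_jz^j|^2$.

[4] Choose an order. The usual choice is the smallest minimizer $\hat k$ of
$$\log\hat v_k+c_nk/n,\qquad 0\le k<n,\tag{1}$$
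where $c_n>0$. AIC has $c_n=2$ and BIC has $c_n=\log n$.

Gao (1996) showed that wavelet shrinkage attains the rate $n^{-\sigma/(2\sigma+1)}$ over Besov classes, up to a logarithm; see also Neumann (1996) and Comte (2001). He compared it with window methods and AR approximation, and assigned both the optimal rate for linear procedures. But $\hat f_k$ is not linear in the periodogram, and its rate over these classes was not derived.

The classical theory does not supply it. Berk (1974) proved consistency, and Shibata (1981) the asymptotic optimality of AIC-type selection, for a fixed density bounded away from zero. Poskitt (2007) studied autoregressive approximation of fractional and non-invertible processes. A Besov ball, however, contains densities of arbitrarily large dynamic range.

Let $\mathcal B$ be the set of spectral densities in a ball of $\mathcal B^\sigma_{p,q}$ centered at zero. We assume $1\le p,q\le\infty$, and either $\sigma>1/p$, or $\sigma=1/p>0$ and $q=1$. The second case includes the Bump Algebra $\mathcal B^1_{1,1}$. We allow the order to depend on both the sample and the unknown $f$:
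$$R_n=\sup_{f\in\mathcal B}E\inf_{k\ge0}\|\hat f_k-f\|_1 .$$

**Theorem 1** *There is a constant $C$, depending only on $\mathcal B$, such that for $n\ge2$*
$$R_n\le C(\log n)^2\,n^{-\min\{\sigma/(2\sigma+1),\,1/4\}}.$$
*An order computed from the data and $\sigma$ attains this bound.*

**Theorem 2** *For every $\epsilon>0$ and all large $n$, $R_n\ge n^{-\rho(\sigma)-\epsilon}$, where*
$$\rho(\sigma)=\begin{cases}\sigma/(2\sigma+1),&\sigma\le1/2,\\ 1/4,&1/2\le\sigma\le2,\\ \min\{(2\sigma-1)/(4\sigma+4),\ 1/3\},&\sigma\ge2.\end{cases}$$

The exponents agree for $\sigma\le2$. We do not determine the exact exponent for $\sigma>2$. For every $\sigma>1/2$ we have $\rho(\sigma)<\sigma/(2\sigma+1)$. For twice differentiable densities, for example, a window estimate has error $n^{-2/5}$, while the best autoregression has worst-case error $n^{-1/4+o(1)}$.

Call an estimate *universally consistent* if its $L_1$ error tends to zero in probability for every centered stationary Gaussian process that has a spectral density.

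**Theorem 3** *The estimate $\hat f_{\hat k}$ selected by (1) is universally consistent if and only if $c_n\to\infty$ and $c_n/n\to0$. For no nonrandom sequence $k_n$ is $\hat f_{k_n}$ universally consistent.*

The closest antecedents of Theorem 3 concern exact covariances. Rosenblatt (1957) analyzed prediction for densities that vanish on an arc. Máté, Nevai and Totik (1985) and Khrushchev (2001) related convergence of the approximants to the decay of the partial autocorrelations. Our sufficiency proof adapts their way of passing from weak to strong convergence. We know of no earlier version of Theorems 1–3.

Section 2 collects facts about autoregressive approximation. Section 3 describes the estimates and the mechanism behind the results. Section 4 contains the proofs.

## 2 Autoregressive Representation of Spectral Density

We write $|E|$ for normalized Lebesgue measure and $|x-y|$ for arc distance. The Fejér kernel $F_K$ has Fourier coefficients $(1-|l|/K)_+$. The space of polynomials in $z$ of degree at most $k$ is $\mathcal P_k$. Positive constants $c,C$ may change from line to line.

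### 2.1 Orthogonal Polynomials

A *weight* is an even integrable $J\ge0$ with $\int J>0$. Put $\langle Q,Q'\rangle_J=\int Q\bar Q'J$. Let $A_k$ minimize $\|A\|_J$ over $A\in\mathcal P_k$ with $A(0)=1$, and set
$$v_k=\|A_k\|_J^2,\qquad u_k=A_k/\sqrt{v_k},\qquad \varphi_k=z^k\bar u_k,\qquad M_kJ=|u_k|^{-2}.$$
The following properties are classical; see Simon (2005), Chapters 1–2.

[1] The $\varphi_k$ are the orthonormal polynomials of $J$, and $u_k$ has no zeros in the closed disc. For $Q\in\mathcal P_k$, $\langle Q,u_k\rangle_J=\sqrt{v_k}\,Q(0)$.

[2] $M_kJ$ and $J$ have the same Fourier coefficients up to lag $k$. At lag $k+1$ they differ, up to sign, by $v_k$ times the coefficient of $z^{k+1}$ in $A_{k+1}$.

[3] $\log v_k=\int\log M_kJ\ge\int\log J$.

[4] $1/M_kJ$ is a trigonometric polynomial of degree at most $k$. Hence $M_kJ$ has at most $2k$ turning points.

### 2.2 Smooth Function Classes

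Let $s=\min(\sigma,1/2)$. Our Besov spaces embed in $L_\infty$ and in $\mathcal B^s_{2,\infty}$. So, uniformly over $f\in\mathcal B$,
$$\|f\|_\infty\le C,\qquad\sum_{l>K}\gamma(l)^2\le CK^{-2s}.\tag{2}$$
A trigonometric polynomial $e$ of degree $K\ge1$ has Besov norm at most $CK^\sigma\|e\|_\infty$. See Meyer (1990).

### 2.3 Three Inequalities

*Kolmogorov* (Zygmund, 1959). If $R\in H^2$ and $R(0)$ is real, then $|\{|R|>y\}|\le C\|\mathrm{Re}\,R\|_1/y$.

*Nazarov (1994).* If a trigonometric polynomial $S$ has $N$ terms and $E$ is a measurable subset of an arc $T$, then
$$\sup_T|S|\le(C_0|T|/|E|)^{N-1}\sup_E|S|,$$
where $C_0$ is absolute.

*Gaussian polynomials.* If $Z\not\equiv0$ is a polynomial of degree $d$ in a Gaussian vector, then $E|Z|^m\le C_{d,m}(E|Z|)^m$ (Janson, 1997). Also $P\{|Z|\le\lambda(EZ^2)^{1/2}\}\le C_d\lambda^{1/d}$ (Carbery and Wright, 2001).

## 3 Autoregressive Estimation

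Let $D=n^{-1/2}\sum_{t=1}^nX_tz^t$, and let $I=|D|^2$ be the periodogram. Then $\hat f_k=M_kI$ and $EI=F_n*f$. The covariance matrix of the sample has norm at most $\|f\|_\infty$. Therefore, for $u\in L_2$,
$$\operatorname{var}\int uI\le\frac{2\|f\|_\infty^2\|u\|_2^2}{n},\qquad E\Big|\int uD\Big|^2\le\frac{\|f\|_\infty\|u\|_2^2}{n}.\tag{3}$$
At each frequency $I$ stochastically dominates $\frac12(EI)\chi^2_1$, so
$$E(I^{-1/4})\le C(EI)^{-1/4},\qquad E\log I\ge\log EI-C.\tag{4}$$

The order in Theorem 1 is defined by
$$K=\lceil n^{1/(2s+1)}\rceil,\qquad G=\sum_{|l|\le2K}\hat\gamma(l)z^l,\qquad \tilde k=\arg\min_{k\le K}\|\hat f_k-G\|_1.\tag{5}$$

**Remark 1.** Apply a de la Vallée Poussin window of width $K\le n/4$ to the unbiased sample covariances. On $\mathcal B$ its $L_1$ bias is $O(K^{-\sigma})$, and by (3) its random error is $O(\sqrt{K/n})$. This gives the window rate $n^{-\sigma/(2\sigma+1)}$.

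**Remark 2.** Theorem 2 also bounds the squared $L_2$ risk from below. The optimal linear exponent for that risk is $2\sigma'/(2\sigma'+1)$, where $\sigma'=\sigma-(1/p-1/2)_+$. It exceeds $2\rho(\sigma)$ whenever $\sigma>\max(1/p,1/2)$. In that range autoregression falls short even of the linear rate.

**Remark 3.** Linear prediction matches a spectrum in relative terms, so it responds to ripples in a very weak noise floor (Makhoul, 1975). But each partial autocorrelation changes the fitted density on the whole circle, including its peaks. A rippled floor can keep the first $K$ partial autocorrelations near $K^{-1/2}$, while orders beyond $K$ cost $\sqrt{K/n}$. The balance is $n^{-1/4}$.

**Remark 4.** The densities giving the exponent $1/4$ are positive and $C^\infty$. They depend on $n$ and have dynamic range of order $n$. The counterexample to AIC is a fixed density that vanishes on a set of positive measure, and we claim no smoothness for it. Tapered, Burg and least squares fits are not treated.

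## 4 Technical Details

### 4.1 Large Orders

**Lemma 1** *Suppose $f\ge1$ on an arc $T$. There are $K_0$ and $C$, depending only on $|T|$, such that for $K_0\le K\le n$ and $\lambda>0$,*
$$P\Big\{\inf_{k\ge K}\|\hat f_k-f\|_1\le\lambda\sqrt{K/n}\Big\}\le C\sqrt\lambda .$$

**Proof:** Let $Z=F_K*(I-f)$. By property [2], $Z=F_K*(\hat f_k-f)$ for all $k\ge K$. So $\|\hat f_k-f\|_1\ge\|Z\|_1$.

Write $\Sigma(\phi)$ for the $n\times n$ Toeplitz matrix of $\phi$, and fix $x$ in the middle half of $T$. Then $(F_K*I)(x)=X'BX$, where $B=\Sigma(\phi)/n$ and $\phi=\frac12\{F_K(\cdot-x)+F_K(\cdot+x)\}$. We have $0\le B\le K/n$. Since $\cos^2y+\cos^22y\ge7/16$,
$$\|B\|_{HS}^2=n^{-2}\sum_{|l|<K}(n-|l|)(1-|l|/K)^2\cos^2lx\ge cK/n .$$

Let $\chi$ be the indicator of the complement of $T\cup-T$, and put $B'=B^{1/2}\Sigma(\chi)B^{1/2}$. Then $0\le B'\le B$ and $\operatorname{tr}B'=\int(F_n*\phi)\chi\le C/K$. Hence $\|B'\|_{HS}^2\le C/n$. Since $f\ge1-\chi$, for large $K$
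$$\operatorname{var}Z(x)=2\|B^{1/2}\Sigma(f)B^{1/2}\|_{HS}^2\ge2\|B-B'\|_{HS}^2\ge cK/n.$$

If $\|Z\|_1\le\lambda\sqrt{K/n}$, then $|Z(x)|\le C\lambda\sqrt{K/n}$ for at least half of these $x$. The Carbery–Wright and Markov inequalities finish the proof. □

### 4.2 An Inequality for Autoregressive Approximations

**Lemma 2** *Let $J$ be a weight with Fourier coefficients $b_l$, let $K\ge1$, and put $G=\sum_{|l|\le2K}b_lz^l$. Let $\lambda$ be the minimum of $\|Q\|_J^2/\|Q\|_2^2$ over $\mathcal P_K$, and $L=1+\log(\|G\|_\infty/\lambda)$. Then*
$$\sum_{k=0}^K\|M_kJ-G\|_1^2\le CL\log^2(4K)\sum_{l=1}^{2K}l\,b_l^2 .$$

**Proof:** Note that $L\ge1$. We may assume that $G$ is not constant. Put $g_k=M_kJ$ and
$$\Omega(x)=\sup_{y\ne x}\frac{|G(y)-G(x)|}{|y-x|^{1/2}},\qquad \mathcal D(x)=\int\frac{|G-G(x)|^2}{|z-e^{ix}|^2}.$$
We first prove the pointwise bound
$$\sum_{k=0}^K(G(x)-g_k(x))_+^2\le C\{L\,\Omega(x)^2+\mathcal D(x)\}.\tag{6}$$
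Fix $x$ and write $\zeta=e^{ix}$, $a=G(x)$, $\Omega=\Omega(x)$. Only $a>0$ needs attention.

*Reduction to one linear functional.* By property [2], $G-g_k=R+\bar R$, where $R$ has only frequencies above $k$. Let $\Pi$ be the projection on negative frequencies. The functions $R\varphi_k$ and $g_k\varphi_k=z^k/u_k$ are analytic, while $\bar R\varphi_k$ has only negative frequencies. Thus $\Pi(G\varphi_k)=\bar R\varphi_k$.

Set $\Lambda Q=\Pi(GQ)(x)$. Then $|G(x)-g_k(x)|^2\le4g_k(x)|\Lambda\varphi_k|^2$. Only orders with $g_k(x)<a$ contribute to (6). By orthonormality, the left side of (6) is at most
$$4a\sup\{|\Lambda Q|^2:Q\in\mathcal P_K,\ \|Q\|_J=1\}.\tag{7}$$

*Localization.* Within distance $\ell=a^2/(4\Omega^2)$ of $x$ we have $G\ge a/2$. Put
$$w=\Big(\frac1N\sum_{j=0}^{N-1}(z\bar\zeta)^j\Big)^{\lceil L\rceil},\qquad N=\lceil e\pi/\ell\rceil .$$
Then $w(\zeta)=1$ and $|w|\le1$, and $|w|\le e^{-L}$ beyond distance $\ell$ from $x$. The degree $m$ of $w$ is at most $70L\Omega^2/a^2$. If $m>K$, then $(K+1)a^2\le70L\Omega^2$ and (6) holds. So assume $m\le K$.

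If a trigonometric polynomial $U$ vanishes at $x$, telescoping gives $\Pi U(x)=-\int U/(1-\zeta\bar z)$. Take $U=(G-aw)Q$, with $Q$ as in (7). Since $\Pi(wQ)=0$,
$$-\Lambda Q=\int SQG+\int wQ\,\frac{G-a}{1-\zeta\bar z},\qquad S=\frac{1-w}{1-\zeta\bar z}\in\mathcal P_m .\tag{8}$$

In the first integral $G$ may be replaced by $J$, so its modulus is at most $\|S\|_J$. Bernstein's inequality gives $|S(y)|\le C\min(m,|x-y|^{-1})$. Also $G(y)\le a+\Omega|x-y|^{1/2}$. Therefore
$$\|S\|_J^2=\int|S|^2G\le C(am+\Omega\sqrt m)\le CL\Omega^2/a .$$

For the second integral, note that $\int|wQ|^2G=\int|wQ|^2J\le1$. The integral of $|wQ|^2$ beyond distance $\ell$ is at most $e^{-2L}/\lambda\le1/\|G\|_\infty$. Since $G\ge a/2$ elsewhere, $\|wQ\|_2^2\le5/a$. The second integral in (8) thus has squared modulus at most $5\mathcal D(x)/a$. This proves (6).

*Integration.* Parseval's identity gives $\int\mathcal D=\sum_{|l|\le2K}|l|b_l^2$. For a trigonometric polynomial $g$ of degree at most $N$,
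$$\sup_{y\ne x}\frac{|g(y)-g(x)|^2}{|y-x|}\le C\int\frac{N|g(\omega)|^2+N^{-1}|g'(\omega)|^2}{|\omega-x|+1/N}.$$
For $|y-x|\le1/N$ this is the Cauchy–Schwarz inequality. Otherwise, bound $|g(x)|^2$ and $|g(y)|^2$ by integrals of the numerator over arcs of length $1/N$ centered at those points.

The integral of the right side over $x$ is at most $CN\log(2N)\|g\|_2^2$. Apply this to the dyadic frequency blocks of $G$. The triangle and Cauchy–Schwarz inequalities give
$$\int\Omega^2\le C\log^2(4K)\sum_{l=1}^{2K}l\,b_l^2.$$
Finally $\|G-g_k\|_1=2\int(G-g_k)_+$, so integrating (6) proves the lemma. □

### 4.3 Stability and Rigidity

For a weight $J$ with orthonormal polynomials $\varphi_j$, define
$$d_k^2=\sum_{j\le k}\Big|\int\varphi_k\bar\varphi_j(I-J)\Big|^2,\qquad d=\max_{k\le K}d_k .$$

**Lemma 3** *If $(K+1)d^2\le1/8$, then for every $k\le K$ and every bounded $f_0\ge0$,*
$$\|M_kJ-f_0\|_1\le2\|\hat f_k-f_0\|_1+C\|f_0\|_\infty d+\Big|\int(J-f_0)\Big| .$$

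**Proof:** Define $\Delta$ on $\mathcal P_k$ by $\langle\Delta Q,Q'\rangle_J=\int Q\bar Q'(I-J)$. Its squared Hilbert–Schmidt norm is at most $2(K+1)d^2\le1/4$. The symmetry $Q\mapsto z^k\bar Q$ shows that $\|\Delta u_k\|_J=d_k$.

Let $\hat u_k$ be the analogue of $u_k$ for the weight $I$. By property [1], $\hat u_k=y/\langle y,u_k\rangle_J^{1/2}$, where $y=(1+\Delta)^{-1}u_k$. With property [2] this gives
$$\|\hat u_k/u_k-1\|_2=\|\hat u_k-u_k\|_J\le Cd .$$
Since $M_kJ=\hat f_k|\hat u_k/u_k|^2$,
$$(f_0-M_kJ)_+\le|f_0-\hat f_k|+2\|f_0\|_\infty|\hat u_k/u_k-1| .$$
Integrate, and use $\|M_kJ-f_0\|_1=2\int(f_0-M_kJ)_++\int(J-f_0)$. □

The next lemma shows that an accurate fit nearly determines the last few covariances from the earlier ones. The precision is on the scale of the noise floor.

**Lemma 4** *Let $f_0=1$ on an arc $T$, and let $k\ge N\ge1$. Let $J,J'\ge\eta>0$ be weights whose Fourier coefficients $b_l,b_l'$ agree for $|l|\le k-N$. Suppose that $v_k,v_k'\le\eta W$, and that $M_kJ$ and $M_kJ'$ are both within $t\le|T|/16$ of $f_0$ in $L_1$. Then*
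$$\max_{0\le l\le k}|b_l-b_l'|\le C\eta W^Nt,$$
*where $C$ depends only on $N$ and $|T|$.*

**Proof:** Write $g=M_kJ=|u|^{-2}$ and $g'=M_kJ'=|u'|^{-2}$. Then $g-g'=R+\bar R$, where $R$ is analytic and divisible by $z^{k-N+1}$. In the identity
$$Ruu'=u'/\bar u-u/\bar u'-\bar Ruu',$$
the right side has no frequency above $k+N-1$. Hence $Ruu'=z^{k-N+1}S$ with $S\in\mathcal P_{2N-2}$.

We have $g,g'\ge1/2$ on three quarters of $T$, and there $|S|\le2|R|$. By Kolmogorov's inequality, $|S|\le Ct$ on half of $T$. Nazarov's inequality then gives $\|S\|_\infty\le Ct$.

Now
$$R=\sqrt{v_kv_k'}\,z^{k-N+1}S/(A_kA_k'),$$
and the Taylor coefficients of $R$ up to order $k$ are $b_l-b_l'$. Since $1\le\|A_k\|_2^2\le v_k/\eta\le W$, the $j$th coefficient of $1/A_k$ is at most $(2\sqrt W)^j$ in modulus. The same holds for $A_k'$. Only products of total order below $N$ enter, and the bound follows. □

### 4.4 Properties of the Periodogram

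Let $\mathcal U_V$ be the class of functions with $|u|\le1$ and total variation at most $V$.

**Lemma 5**

*(a) If $1\le V\le n$, then $E\sup_{\mathcal U_V}|\int u(I-EI)|\le C\|f\|_\infty(V/n)^{1/4}$.*

*(b) For any fixed $f$ and $V=o(n)$, $E\sup_{\mathcal U_V}|\int u(I-f)|\to0$.*

*(c) Let $g$ be a fixed positive even step function, and let the data have density $f_n\le2g$. For $0<\theta\le1$,*
$$\limsup_nE\sup_{\mathcal U_{\theta n}}\Big|\int u(I-EI)/g\Big|\le C\theta^{1/4},$$
*with $C$ independent of $g$.*

**Proof:** (a) We have $\|u(\cdot+h)-u\|_2^2\le CV|h|$. So the Fourier coefficients of $u$ beyond lag $K$ have sum of squares at most $CV/K$. Splitting at lag $K$ and using (3) gives the bound $C\|f\|_\infty(\sqrt{K/n}+\sqrt{V/K})$. Take $K=\sqrt{Vn}$.

(b) Write $X$ as a sum of independent processes with densities $\min(f,M)$ and $(f-M)_+$. Let $I'$ be the periodogram of the first, and let $\epsilon=\int(f-M)_+$. Then $E\|I-I'\|_1\le\epsilon+2\sqrt{\epsilon\gamma(0)}$. Apply (a) and Fejér's theorem to $I'$, and let $M\to\infty$.

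(c) By the Fejér–Riesz theorem, choose a real polynomial $B$ with $|B|^2\le1/g$ and $\||B|^2-1/g\|_1\le\epsilon$. Replacing $1/g$ by $|B|^2$ costs at most $4\epsilon\|g\|_\infty$.

The series filtered by $B$ has density at most 2. Its Fourier transform differs from $BD$ by a bounded number of terms of size $n^{-1/2}$. So its periodogram differs from $|B|^2I$ by $o(1)$ in expected $L_1$ norm. Apply (a) and let $\epsilon\to0$. □

The next proof regularizes the weight in the manner of Borichev, Kononova and Sodin (2019).

**Lemma 6** *For every $f$ and $1\le k\le n$, $E(\log\hat v_k-\int\log I)\le C+2\log(n/k)$, with $C$ absolute.*

**Proof:** Let $\kappa(x)=n/(1+n^2|x|^2)$ and $h=\kappa*f$. Then
$$\sin^2(nx/2)\,\kappa(x)\le F_n(x)\le C\kappa(x),\qquad h(x)\le2(1+n^2|x-y|^2)h(y).$$
Let $B$ be outer with $|B|^2=1/h$. Convolve $B$ with a Jackson kernel, that is, a nonnegative trigonometric polynomial of degree at most $k$, with integral 1 and second moment $O(k^{-2})$. The result $Q\in\mathcal P_k$ satisfies $Q(0)=B(0)$. By Jensen's inequality, $|Q|^2h\le C(n/k)^2$. Using the filter $Q/Q(0)$,
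$$E\hat v_k\le C(n/k)^2\exp\int\log h .$$

On an arc of length $2\pi/n$ with center $x_0$, $(F_n*f)(x)$ is at least $ch(x_0)$ times an average of the functions $\sin^2(n(x-y)/2)$. The average is over $y$, with weights proportional to $\kappa(x_0-y)f(y)$. The logarithm of each of these functions has mean $-\log4$ on the arc. Jensen's inequality, summed over the arcs, gives $\int\log EI\ge\int\log h-C$. Now use (4). □

**Lemma 7** *Let $g$ be a fixed positive even step function, and let the data have density $f_n$ with $g/2\le f_n\le3g/2$. Put $r_k=\hat f_k/g$. For $0<\theta\le1/3$ and $\tau=\theta^{1/8}$,*
$$\limsup_nE\max_{k\le\theta n}\Big\{\Big(\int\frac{EI/g}{r_k+\tau}-1\Big)_++\int\log\Big(1+\frac\tau{r_k}\Big)\Big\}\le C\tau^{1/4},$$
*with $C$ absolute.*

**Proof:** By property [4], $u=\tau/(r_k+\tau)$ lies in $\mathcal U_{3\theta n}$ for large $n$. Also $\int uI/g\le\tau\int I/\hat f_k=\tau$. Lemma 5(c) therefore bounds the contribution of the first term by $C\tau$.

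Outside a set of measure $o(1)$ we have $EI/g\ge1/4$. Consequently
$$\limsup_nE\max_{k\le\theta n}|\{r_k\le\sqrt\tau\}|\le C\sqrt\tau.$$
Where $r_k>\sqrt\tau$, the integrand of the second term is at most $\sqrt\tau$. Everywhere it is at most $\log(1+I/\hat f_k)+\log(1+g/I)$. The first summand has $L_2$ norm at most 1. By (4), the second has expected squared norm at most $C+o(1)$. The Cauchy–Schwarz inequality completes the proof. □

### 4.5 Proof of Theorem 1

Take $K$ and $G$ from (5), and apply Lemma 2 with $J=I$. We first bound $EL$.

Put $Y=\int I^{-1/4}$. The set $\{I<(4KY)^{-4}\}$ has measure at most $1/(4K)$. On $\mathcal P_K$ we have $\|Q\|_\infty^2\le2K\|Q\|_2^2$. Hence $\lambda\ge\frac12(4KY)^{-4}$.

By (4), Jensen's inequality and $F_n(x)\ge n^{-1}\sin^2(nx/2)$,
$$EY\le C\gamma(0)^{-1/4}\int F_n^{-1/4}\le C(n/\gamma(0))^{1/4}.$$
Since $\|G\|_\infty\le5K\hat\gamma(0)$, Jensen's inequality gives $EL\le C\log n$.

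From (2) and (3),
$$E\sum_{l=1}^{2K}l\,\hat\gamma(l)^2\le C(K^{1-2s}\log n+K^2/n),\qquad E\|G-f\|_2^2\le C(K^{-2s}+K/n).$$
The minimum in (5) is at most the root mean square over $k\le K$. Lemma 2 and the Cauchy–Schwarz inequality now yield
$$E\|\hat f_{\tilde k}-f\|_1\le C(\log n)^2n^{-s/(2s+1)}.\qquad\square$$

### 4.6 Proof of Theorem 2

The procedure is scale equivariant, so it suffices to use densities of bounded Besov norm. We give three constructions.

**The exponent $\sigma/(2\sigma+1)$.** Let $K=\lceil n^{1/(2\sigma+1)}\rceil$ and $f=2+K^{-\sigma}\cos4K\omega$. For $k<K$, property [4] makes $\hat f_k$ monotone on at least half of the $4K$ periods of the cosine. So $\|\hat f_k-f\|_1\ge cK^{-\sigma}$. Lemma 1 with a small fixed $\lambda$ handles $k\ge K$.

**The exponent $\max\{1/4,(2\sigma-1)/(4\sigma+4)\}$.** This equals $(1-\alpha)/2$, where $\alpha=\min\{1/2,3/(2\sigma+2)\}$. Fix $0<\epsilon<\alpha/10$ and put
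$$K=\lfloor n^{\alpha-5\epsilon}\rfloor,\qquad t=n^\epsilon\sqrt{K/n},\qquad a=n^{3\epsilon}t,\qquad N=\lceil1/\epsilon\rceil .$$
Let $r=\lceil\log n/(2\log(1/\delta))\rceil$. Here $\delta>0$ is fixed, and so small that $4^r$ and $(8C_0)^{2r}$ are at most $n^{\epsilon/(2N)}$ for large $n$.

Choose an even $C^\infty$ function $0\le f_0\le1$, equal to 1 for $|\omega|\le\delta/2$ and to 0 for $|\omega|\ge\delta$. Define
$$f_\xi=f_0+\frac{1+e_\xi}{n},\qquad e_\xi=2a\sum_{l=1}^K\xi_l\cos l\omega,$$
with the $\xi_l$ independent and uniform on $[-1,1]$.

Let $\Xi=\{\xi:\|e_\xi\|_\infty\le a\sqrt K\log n\}$. Hoeffding's inequality on a grid, with Bernstein's inequality, gives $P(\Xi)\to1$. On $\Xi$ we have $\|e_\xi\|_\infty\le n^{-\epsilon}\log n$, and the Besov norm of $e_\xi/n$ is at most
$$CK^{\sigma+1}n^{4\epsilon-3/2}\log n\to0.$$
So the $f_\xi$, $\xi\in\Xi$, are positive and have bounded norm. We consider three ranges of orders.

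*Orders $k<r$.* Suppose $\|\hat f_k-f_\xi\|_1\le t$. Then $|1/\hat f_k-1|\le Ct$ on half of $[-\delta/2,\delta/2]$. By Nazarov's inequality,
$$|1/\hat f_k-1|\le Ct(8C_0)^{2r}\to0\quad\text{on }[-2\delta,2\delta].$$
This is impossible for large $n$, because $f_\xi\le2/n$ on $[\delta,2\delta]$.

*Orders $r\le k\le K$.* Write $X=X^0+X^1$, with independent summands of densities $f_0$ and $(1+e_\xi)/n$. Let $I_0$ be the periodogram of $X^0$. We condition on $X^0$ and use the weight
$$J_\xi=E(I\mid X^0)=I_0+(1+F_n*e_\xi)/n\ \ge\ \eta:=1/(2n).$$
Apply (3) to the quadratic and linear terms in $X^1$. This gives
$$\operatorname{var}\Big(\int uI\,\Big|\,X^0\Big)\le Cn^{-2}\int|u|^2J_\xi .$$
Since $J_\xi\ge\eta$, we have $\sum_{j\le K}|\varphi_j|^2\le(K+1)/\eta$. Hence $E(d_k^2\mid X^0)\le CK/n$. Each $d_k^2$ is a polynomial of degree four in $X^1$. The moment inequality and a union bound give $P(d>t)\to0$, uniformly on $\Xi$. Note also that $Kt^2\to0$.

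Next we bound the prediction variances of $J_\xi$. The polynomial $U=|1-z|^{2r}$ satisfies $U\le1/n$ on the support of $f_0$, and $\|F_n*U-U\|_\infty\le r4^r/n$. Thus $E\int UI_0\le(1+r4^r)/n$. Put $W=n^{\epsilon/N}$. With probability tending to one,
$$\int UI_0\le\eta W/2,\qquad\Big|\int(I_0-f_0)\Big|\le t.\tag{9}$$
Fix $X^0$ satisfying (9). The filter $(1-z)^r$ shows that $v_k(J_\xi)\le\eta W$ for all $k\ge r$ and $\xi\in\Xi$.

If $d\le t$ and $\|\hat f_k-f_\xi\|_1\le t$, Lemma 3 gives
$$\|M_kJ_\xi-f_0\|_1\le C_1t,\tag{10}$$
with $C_1$ absolute. Suppose $\xi,\xi'\in\Xi$ both satisfy (10) and differ only in coordinates $k-N+1,\dots,k$. By Lemma 4,
$$\frac an\Big(1-\frac ln\Big)|\xi_l-\xi_l'|\le C\eta n^\epsilon t,\qquad\text{so}\qquad|\xi_l-\xi_l'|\le Cn^{-2\epsilon}.$$
Integrate over these $N$ coordinates first. The set of $\xi\in\Xi$ satisfying (10) then has probability at most $(Cn^{-2\epsilon})^N=O(n^{-2})$.

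Sum over $k$ and apply Fubini's theorem. There is a nonrandom $\xi=\xi(n)\in\Xi$ for which, with probability tending to one, $\|\hat f_k-f_\xi\|_1>t$ for all $r\le k\le K$.

*Orders $k\ge K$.* By Lemma 1, with probability tending to one all these orders have error at least $n^{-\epsilon/2}\sqrt{K/n}$.

The three ranges together give $R_n\ge cn^{-(1-\alpha)/2-3\epsilon}$.

**The exponent $1/3$.** Let $X_t=\varepsilon_t-\varepsilon_{t-1}$, with $\varepsilon$ standard Gaussian white noise. Take $J=f=|1-z|^2$ and $K=\lfloor n^{1/3-\epsilon}\rfloor$, with $\epsilon$ small. Here
$$A_k=\sum_{j=0}^k\Big(1-\frac j{k+1}\Big)z^j,\qquad v_k=\frac{k+2}{k+1}.$$
Property [2] gives $\|M_kf-f\|_1\ge1/(k+1)$.

Let $D_\varepsilon$ be the transform of the noise. Then $D=(1-z)D_\varepsilon+n^{-1/2}(\varepsilon_nz^{n+1}-\varepsilon_0z)$, and (3) yields
$$E\Big|\int u(I-f)\Big|^2\le\frac Cn\int|u|^2f^2+\frac C{n^2}\int|u|^2 .$$
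The functions $(1-z)\varphi_j$, $j\le K$, are orthonormal in $L_2$ and lie in $\mathcal P_{K+1}$. So $f\sum_{j\le K}|\varphi_j|^2\le K+2$. Both $\|\varphi_j\|_\infty$ and $\|\varphi_j\|_2^2$ are at most $j+1$. Hence
$$Ed_k^2\le C(K/n+K^4/n^2)\le CK/n.$$

As before, $d\le n^\epsilon\sqrt{K/n}=o(1/K)$ with probability tending to one. Lemma 3 then gives $\|\hat f_k-f\|_1\ge1/(3K)$ for all $k\le K$. By Lemma 1, with probability tending to one every $k\ge K$ has error at least $n^{-1/3-\epsilon}$. □

### 4.7 Proof of Theorem 3

**Sufficiency.** Compare (1) at $\hat k$ and at $\lceil n/c_n\rceil$. Property [3] and Lemma 6 give
$$E\hat k/n\le(C+2\log c_n)/c_n\to0 .$$

Write $\hat f=\hat f_{\hat k}$ and $H=I/\hat f$, and let $h_l=\int z^lH$, so that $h_0=1$. Multiplying the optimal filter by $1-h_lz^l$ shows that $\hat v_{\hat k+l}\le\hat v_{\hat k}(1-h_l^2)$ for $l\ge1$. Minimality of $\hat k$ forces $h_l^2\le c_nl/n$ whenever $\hat k+l<n$. Thus $\int wH\to\int w$ in probability for each trigonometric polynomial $w$.

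Fix $\tau>0$ and such a $w\ge0$. The function $w/(\hat f+\tau)$ is bounded, and by property [4] its variation is $o_P(n)$. Lemma 5(b) gives
$$\int\frac{wf}{\hat f+\tau}\le\int wH+o_P(1)=\int w+o_P(1).\tag{11}$$
Since $f/(\hat f+\tau)\le f/\tau$, approximation by Fejér means extends the inequality between the outer terms to $w=\min(f,M)$.

Where $f>0$,
$$3\le\frac f{\hat f+\tau}+2\sqrt{\frac{\hat f+\tau}f}.$$
Multiply by $w=\min(f,M)$, integrate, and use (11). We obtain
$$\int\sqrt{f(\hat f+\tau)}\ge\int\min(f,M)-o_P(1).$$
Let $\tau\to0$ and $M\to\infty$. As $\int\hat f=\hat\gamma(0)\to\int f$ in probability, $\|\sqrt{\hat f}-\sqrt f\|_2\to0$ in probability. This implies $L_1$ consistency.

**Necessity: simple cases.** We may pass to subsequences throughout.

Suppose $c_n/n\ge\lambda>0$. Take $f=1+a\cos\omega$, with $0<a\le1/2$ so small that $-\int\log f<\lambda$. By property [3] and (4), $\hat k=O_P(1)$. Each fixed $k\ge1$ loses to $k=0$ with probability tending to one. So the estimate is constant with probability tending to one, and is inconsistent.

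If $k_n=k$ is constant, then $\hat f_k\to M_kf$, which differs from this $f$. If $k_n/n$ stays away from zero, Lemma 1 shows inconsistency for white noise.

Two cases remain:

(A) The order is $\hat k$, and $c_n\le\bar c$ for some $\bar c\ge1$.

(B) The order $k=k_n$ is nonrandom, $k\to\infty$ and $k/n\to0$.

**Reduction to a local construction.** Let $\mathcal R_n(f)=E_f\min(1,\|\hat f-f\|_1)$ for the estimate in question, and let $T=[-\pi/2,\pi/2]$.

*Claim. There is $\epsilon_0>0$ with the following property. Let $g$ be any positive even step function equal to 1 on $T$. Let $Z$ be any symmetric finite union of arcs, disjoint from $T$, with $|Z|>1/4$. Then there are even functions $s_n$, with values in $[1/2,3/2]$ and equal to 1 off $Z$, such that $\limsup\mathcal R_n(gs_n)>2\epsilon_0$.*

Assume the claim. Let $\mathcal F$ be the set of spectral densities with $f=1$ on $T$ and $|\{f=0\}|\ge1/4$. It is closed in $L_1$. The law of the sample depends continuously on its covariance matrix in total variation. So the sets
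$$\mathcal O_m=\{f\in\mathcal F:\mathcal R_n(f)>\epsilon_0\text{ for some }n\ge m\}$$
are open in $\mathcal F$.

They are also dense. Step functions $f_0\in\mathcal F$ whose zero set $Z$ has $|Z|>1/4$ are dense in $\mathcal F$. Apply the claim to $g=f_0+\eta1_Z$, with $0<\eta<\epsilon_0/4$, and fix $n\ge m$ with $\mathcal R_n(gs_n)>2\epsilon_0$.

Now multiply $gs_n$ on $Z$ by $\chi(j\omega)$. Here $\chi$ is the periodic extension of $\delta^{-1}1_{\{|\omega|\le\pi\delta\}}$, and $(1-\delta)|Z|>1/4$. As $j\to\infty$, the first $n$ covariances converge to those of $gs_n$. For large $j$ the new density lies in $\mathcal F$, within $\eta$ of $f_0$ and within $2\eta$ of $gs_n$. It therefore belongs to $\mathcal O_m$.

By Baire's theorem some $f$ lies in every $\mathcal O_m$. The estimate is inconsistent at this $f$.

It remains to prove the claim. Let $\Gamma$ be the outer function with $|\Gamma|^2=g$ and $\Gamma(0)>0$. Thus $\Gamma(0)^2=\exp\int\log g$.

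**Case (A).** Let $\theta_0=2^{-13}/\bar c$, $m=\lfloor\theta_0n\rfloor$ and $s_n=1+\frac121_Z\cos m\omega$. Comparing Fourier coefficients gives
$$EI/g=1+\tfrac12(1-\theta_0)1_Z\cos m\omega+o(1)\quad\text{in }L_2.\tag{12}$$

Let $A$ be a Taylor section of $\Gamma(0)/\Gamma$ of fixed degree $j$, and use the filter $A\cdot(1-z^m/32)$. By (3) and (12),
$$\hat v_{m+j}\le\int|A|^2g\,\{1+2^{-10}-2^{-6}(1-\theta_0)1_Z\}+o_P(1).$$
As $j\to\infty$, the integral tends to a limit of at most $\Gamma(0)^2(1-2^{-10})$. So with probability tending to one, the minimum of (1) is below $\int\log g-2^{-12}$.

Now consider $k\le\theta n$, in the notation of Lemma 7. We have
$$\int\log g-\log\hat v_k=-\int\log r_k\le\int\frac1{r_k+\tau}-1+\int\log\Big(1+\frac\tau{r_k}\Big).$$
For large $n$ the function $1_Z/(r_k+\tau)$ has variation at most $C\theta n/\tau$. Its $m$th Fourier coefficient is therefore at most $C\theta/(\tau\theta_0)$. By (12) and Lemma 7,
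$$\limsup_nE\max_{k\le\theta n}\Big(\int\log g-\log\hat v_k\Big)_+\le C\{\tau^{1/4}+\theta/(\tau\theta_0)\}.$$

Choose $\theta$ small, depending only on $\bar c$. Then $P(\hat k\le\theta n)\le1/4$ for large $n$. Lemma 1, with $K=\lfloor\theta n\rfloor$ and a small fixed $\lambda$, proves the claim.

**Case (B).** Write $1_Z=\beta_++\beta_-$, where $\beta_+$ contains the strictly positive frequencies. Then $\|\beta_-\|_2\le1$ and $\mathrm{Re}\,\beta_-=(1_Z+|Z|)/2\ge1/8$. For a small absolute constant $a$, put
$$b=z^k\Gamma/\bar\Gamma,\qquad s_n=1+a1_Z(b+\bar b).$$
Since $k/n\to0$, $\|EI/g-s_n\|_2\to0$.

Let $Q_1,Q_2$ be fixed Taylor sections of $1/\Gamma$ and $\bar\beta_-/\Gamma$. For large $k$, $\Gamma(0)(Q_1-az^k\bar Q_2)$ is an admissible filter of order $k$. By the Riemann–Lebesgue lemma, $\int|1-ab\beta_-|^2s_n\to1-a^2\|\beta_-\|_2^2$. Using (3), and then letting the sections grow, we get
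$$\hat v_k\le\Gamma(0)^2(1-a^2\|\beta_-\|_2^2)+o_P(1).\tag{13}$$

By Lemma 7, if $\tau_n\to0$ slowly enough,
$$\int\frac{s_n}{r_k+\tau_n}\le1+o_P(1),\qquad\int\log(1+\tau_n/r_k)=o_P(1).\tag{14}$$
Let $h$ be outer with $|h|^2=r_k/(r_k+\tau_n)$ and $h(0)>0$. By (14), $h(0)=1+o_P(1)$. Kolmogorov's inequality applied to $\log h$ gives $\|(\bar h/h-1)\beta_+\|_2=o_P(1)$.

Put $\psi=h\Gamma\hat u_k$, so that $|\psi|^2=1/(r_k+\tau_n)$. Write $\psi=\psi(0)(1+y)$ with $y\in zH^2$. Here $\psi(0)=h(0)\Gamma(0)/\sqrt{\hat v_k}$. From (13) and (14), $\|y\|_2=O_P(1)$ and
$$\int|1+y|^2s_n\le\psi(0)^{-2}+o_P(1)\le1-a^2\|\beta_-\|_2^2+o_P(1).\tag{15}$$

We expand the left side. First, $\int y1_Zb=o_P(1)$, because the negative-frequency part of $1_Zb$ tends to zero in $L_2$. Second, $\bar b\psi\bar h/h=\bar\Gamma\bar h\bar z^k\hat u_k$ has no positive frequencies, so it is orthogonal to $\beta_+$. Hence $\langle y,b\beta_+\rangle=o_P(1)$. The left side of (15) is therefore at least
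$$1+2a\,\mathrm{Re}\langle y,b\beta_-\rangle+(1-2a)\|y\|_2^2-o_P(1).$$
It follows that $\|y+ab\beta_-\|_2^2\le2a\|y\|_2^2+o_P(1)$. With probability tending to one,
$$\|y\|_2\le2a,\qquad\|y+ab\beta_-\|_2\le Ca^{3/2},\qquad|\psi(0)-1|\le Ca^2 .$$
Consequently
$$\big\||\psi|-1\big\|_2\le Ca,\qquad\big\||\psi|-1+a\,\mathrm{Re}(b\beta_-)\big\|_1\le Ca^{3/2}.$$

Finally, $\int_T|\mathrm{Re}(b\beta_-)|\to\frac2\pi\int_T|\beta_-|\ge1/(8\pi)$. For small $a$ this gives $\int_T||\psi|-1|\ge ca$. By the $L_2$ bound, $||\psi|-1|\ge ca$ on a subset of $T$ of measure at least $c$.

On $T$ the true density is 1, and $|\psi|^{-2}=\hat f_k+\tau_n$. So with probability tending to one the $L_1$ error is at least $ca$, with $c$ absolute. This proves the claim and the theorem. □
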